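\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Pe}{P_{\mathrm e}}
\newcommand{\Pens}{\overline P_{\mathrm e}}
\newcommand{\Mc}{M_{\mathrm c}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bV}{\mathbf V}

\title{Entanglement-Assisted Spherical Codes: A Factor $\pi/4$ in Error Probability Just Below the Critical Rate}
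\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether shared entanglement can recover part of the gap
between random spherical codebooks and the circular-cone converse on the
classical additive white Gaussian noise channel.  We study equal-energy
codes under average error probability, with blocklength tending to
infinity and rate in an explicit interval just below the critical rate.
The interval is nonempty at every signal-to-noise ratio (SNR) and is
longer than $1/40$ nat per channel use when the SNR is at least $0.45$.
In this interval, selecting the codeword by measuring a maximally
entangled state in a random basis outperforms every unassisted
equal-energy code.  The ratio of the optimal error probabilities is
asymptotically at most $8/9$ with one ebit, and at most a partial Wallis
product for any fixed Schmidt rank.  When the number of ebits tends to
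infinity but is sublinear in the blocklength, a matching converse shows
that the ratio converges to exactly $\pi/4$.  The results allow the SNR
to grow arbitrarily fast with the blocklength.  At high SNR, for
reliability exponents exceeding the threshold $(1-\ln2)/2$ by at most
$1/40$, the gap is a true coding loss up to $o(1)$ bits per block, and
such assistance recovers exactly $\log_2(4/\pi)$ bits of it in the limit.
\end{abstract}

\begin{IEEEkeywords}
AWGN channels, entanglement-assisted communication, error probability,
high-SNR asymptotics, random coding, spherical codes.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

Random spherical codebooks and the circular-cone converse are the two
standard benchmarks for equal-energy signaling over the additive white
Gaussian noise (AWGN) channel.  Zlatanov \cite{Zlatanov2026} computed the
limiting rate difference $G(n,\varepsilon)$ between them at blocklength
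$n$, error probability $\varepsilon$, and high signal-to-noise ratio
(SNR).  For $\varepsilon=e^{-\rho n+o(n)}$, he showed that $G$ has a
positive limit exactly when $\rho>\rho_{\mathrm c}=(1-\ln2)/2$, and he
cautioned that this difference need not be a coding loss.  The cone bound
is the minimax converse of the equal-energy channel
\cite{Polyanskiy2013}, and minimax converses describe codes assisted by
arbitrary nonsignaling correlations \cite{Matthews2012}.  Shared
entanglement lies between such correlations and no assistance at all.
The central questions of this paper are therefore whether entanglement
recovers any part of the gap that an unassisted code cannot, and how
large that part is.

For unassisted codes, the random-coding and cone exponents agree above
the critical rate \cite{Shannon1959,Gallager1968}.  Distance-distribution
methods show that the random-coding exponent stays optimal on an interval
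below that rate \cite{BargMcGregor2005,Burnashev2007,BenHaimLitsyn2008},
but they do not determine the prefactor.  Recent constant-order bounds at
fixed error probability are given in \cite{Taricco2026}.  On the quantum
side, entanglement does not increase the capacity of a classical
point-to-point channel \cite{BSST1999}.  It does improve zero-error and
one-shot communication over certain specially constructed finite channels
\cite{CLMW2010,Prevedel2011}, within limits studied in
\cite{Hemenway2013,BarmanFawzi2018}, and it can increase capacity when
the encoder has causal state information \cite{YaoJafar2026}.  We know of
no earlier proof that entanglement improves on the best code for the
ordinary AWGN channel.  Since the improvement found here is a constant
factor, proving it requires a converse that is accurate to a factor
$1+o(1)$.

Our derivation starts from the fact that, below the critical rate, a
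typical error involves one competitor codeword.  If the two codewords
have likelihoods $w$ and $w'$, a classical decoder loses $\min\{w,w'\}$.
We give each message $d$ independent spherical codewords.  The sender
chooses among them by measuring one half of a maximally entangled state
of Schmidt rank $d$ in a message-dependent random basis.  This creates
$d$ times as many competitors, but the receiver now holds a quantum state
that helps to separate them.  For large $d$, the net loss per classical
conflict becomes $ww'/(w+w')$.  The log-likelihood ratio
$\xi=\ln(w/w')$ is spread over a range of order $\sqrt n$, so the two
losses are compared by
\begin{equation}
  \int_{\R}\frac{\dd\xi}{2\cosh(\xi/2)}=\pi
  \qquad\text{and}\qquad
  \int_{\R}e^{-|\xi|/2}\,\dd\xi=4 .
  \label{eq:two-integrals}
\end{equation}

Let $P_d^\star$ be the smallest average error probability of an
equal-energy code assisted by a maximally entangled state of Schmidt rank
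$d$, so that $P_1^\star$ is the unassisted optimum.  Suppose that the
rate lies below the critical rate by a fixed amount
$0<\delta<\Delta$, where $\Delta>0$ is given in \eqref{eq:Delta} and
exceeds $1/40$ nat when the SNR is at least $0.45$.  We prove that, as
$n\to\infty$,
\begin{subequations}
\label{eq:intro-main}
\begin{align}
  d\ \text{fixed}
  &\quad\Longrightarrow\quad
  \limsup\frac{P_d^\star}{P_1^\star}
  \le W_d=\prod_{j=1}^{d-1}\frac{2j(2j+2)}{(2j+1)^2},
  \label{eq:intro-fixed}\\
  d=2^{\nu},\ \nu\to\infty,\ \nu=o(n)
  &\quad\Longrightarrow\quad
  \frac{P_d^\star}{P_1^\star}\to\frac\pi4 .
  \label{eq:intro-many}
\end{align}
\end{subequations}
Thus one ebit, shared once for the entire block, multiplies the optimal
error probability by at most $W_2=8/9$ in the limit.  The factors $W_d$
are the partial products of Wallis's formula for $\pi/4$.  The converse
in \eqref{eq:intro-many} covers arbitrary measurements at both terminals.

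Several ingredients come from earlier work.  Encoding by a
message-dependent measurement is the method of \cite{CLMW2010}, and the
binary measurement in our decoder is Helstrom's \cite{Helstrom1976}.  The
quantity $ww'/(w+w')$ appears in harmonic-mean forms of the
Nussbaum--Szko{\l}a bound \cite{NussbaumSzkola2009,ChengLiu2026}, and it
determines the prefactor in binary quantum hypothesis testing
\cite{Nuradha2026}.  Pairwise upper bounds for several quantum hypotheses
are developed in \cite{ChengLiu2026,LeeLami2026}; here we need a pairwise
lower bound with the exact leading constant.  Positive-definite minorants
are the standard tool for energy bounds \cite{CohnKumar2007}, and they
are asymptotically sharp for a range of Gaussian potentials in high
dimension \cite{CohnCourcy2018}.  We apply them, in the manner of the
Elias bound, only to the codewords near an auxiliary observation.  The
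reverse union bound and the pruning that follows have classical
counterparts in \cite{BargMcGregor2005}.

Section~\ref{sec:model} defines assisted codes and evaluates the
spherical ensemble.  Section~\ref{sec:achievability} constructs the
random-basis code, and Section~\ref{sec:converse} gives the converse.
Section~\ref{sec:high-snr} translates the results into high-SNR data
rates.  Section~\ref{sec:numerical} tabulates the constants, and
Section~\ref{sec:conclusion} lists the cases that remain open.

\section{Model and Pairwise Error Representation}
\label{sec:model}

This section defines the assisted coding problem and identifies the
integral in terms of which all later bounds are expressed.

\subsection{Channel and assisted spherical codes}

Let $\gamma$ be the SNR per real channel use, let
$\cS=\{\bx\in\R^n:\|\bx\|^2=n\gamma\}$, and let $\sigma$ be the uniform
probability measure on $\cS$.  We write $\phi_u$ for the centered
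Gaussian density with variance $u$ per coordinate, in any dimension, and
put $\phi=\phi_1$.  An input $\bx\in\cS$ produces an output $\bY$ with
density $\phi(\by-\bx)$.  The standard normal tail function is $Q$.

In an $(M,n,d)$ code, the terminals share the state
$d^{-1/2}\sum_{j=1}^d|j\rangle|j\rangle$.  The case $d=2^\nu$ corresponds
to $\nu$ ebits.  Each of the $M$ equiprobable messages $m$ has its own
finite outcome set $\mathcal I_m$, with $d\times d$ matrices and
codewords
\[
  A_i\succeq0,\qquad \bx_i\in\cS\qquad(i\in\mathcal I_m),
  \qquad \sum_{i\in\mathcal I_m}A_i=I .
\]
The sender performs the measurement $\{A_i^T\}_{i\in\mathcal I_m}$ and
transmits $\bx_i$ on outcome $i$.  This leaves the receiver with the
unnormalized state $A_i/d$.  After observing $\by$, the receiver performs
a measurement $\{B_m(\by)\}_{m=1}^M$.  The average error probability is
\begin{equation}
  \Pe=\frac1{Md}\int\sum_m
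  \tr\bigl[(I-B_m(\by))\,a_m(\by)\bigr]\dd\by,
  \qquad
  a_m(\by)=\sum_{i\in\mathcal I_m}\phi(\by-\bx_i)A_i .
  \label{eq:Pe}
\end{equation}
Let $P_d^\star=P_d^\star(M,n;\gamma)$ be its infimum over all such codes.
Finite outcome sets entail no loss, by Carath\'eodory's theorem applied
with the decoder fixed.  Shared randomness does not lower $P_d^\star$.
For $d=1$, the infimum may be taken over deterministic codebooks.

\subsection{Critical codebook size and the spherical ensemble}

Define $t\in(0,1)$ and the critical codebook size $\Mc$ by
\begin{equation}
  \gamma=\frac{4t}{1-t^2},
  \qquad
  \Mc=(1-t)^{-(n-1)/2}.
  \label{eq:t-def}
\end{equation}
At fixed SNR, $n^{-1}\ln\Mc$ tends to the critical rate
$R_{\mathrm c}=-\frac12\ln(1-t)$ of \cite{Shannon1959}.  At fixed $n$ and
high SNR, $\Mc\sim(\gamma/2)^{(n-1)/2}$, which is the growth order
identified in \cite{Zlatanov2026}.  To cover both situations, we consider
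sequences $\gamma=\gamma_n$ and $M=M_n$ such that, as $n\to\infty$,
\begin{equation}
  \gamma\to\gamma_\infty\in(0,\infty],
  \qquad M\to\infty,
  \qquad \frac1n\ln\frac{\Mc}{M}\to\delta\in(0,\infty).
  \label{eq:regime}
\end{equation}
We write $t_\infty=\lim t\in(0,1]$.

Let $\bX,\bX'$ be independent and uniform on $\cS$, and let $\bY$ be the
output for input $\bX$.  The dangerous-cap probability $\Pi$ is the
conditional probability, given $(\bX,\bY)$, that
$\|\bY-\bX'\|\le\|\bY-\bX\|$.  The unassisted spherical ensemble has
average error probability \cite{Shannon1959,Zlatanov2026}
\begin{equation}
  \Pens=1-\E\bigl[(1-\Pi)^{M-1}\bigr].
  \label{eq:ensemble}
\end{equation}
For $n\ge3$, put
\begin{equation}
  D=\|\bX-\bX'\|,
  \qquad
  U_n=\E\left[\frac{e^{-D^2/8}}{\sqrt{2\pi}\,D}\right].
  \label{eq:Un}
\end{equation}

\begin{proposition}[Ensemble error below the critical rate]
\label{prop:ensemble}
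If $\gamma\to\gamma_\infty\in(0,\infty]$, then
\begin{equation}
  -\frac1n\ln(\Mc U_n)\to
  \frac{t_\infty}{1+t_\infty}-\frac12\ln(1+t_\infty).
  \label{eq:Un-exponent}
\end{equation}
Under \eqref{eq:regime}, for every fixed $C>0$,
\begin{equation}
  \Pens\sim2MU_n,
  \qquad
  \E\bigl[\Pi\min\{1,CM\Pi\}\bigr]=o(U_n).
  \label{eq:ensemble-asymptotics}
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:pairs}.
\end{proof}

One Gaussian identity will be used for both achievability and converse.
Suppose that $h(w,w')=\sqrt{ww'}\,\chi(\ln(w/w'))$ with $\chi\ge0$
integrable.  For $q,q'>0$ and distinct $\mathbf b,\mathbf b'\in\R^n$, let
$u=\|\mathbf b-\mathbf b'\|^2$ and $\ell=\ln(q/q')$.  Then
\begin{equation}
  \int h\bigl(q\phi(\by-\mathbf b),q'\phi(\by-\mathbf b')\bigr)\dd\by
  =\sqrt{qq'}\,e^{-u/8}\int_{\R}\chi(\xi)\phi_u(\xi-\ell)\,\dd\xi .
  \label{eq:pair-identity}
\end{equation}
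Indeed, the geometric mean of the two densities is $e^{-u/8}$ times a
Gaussian density centered at their midpoint.  Under that density, the
logarithm of the ratio of the two arguments of $h$ is
$\mathcal N(\ell,u)$.

\section{Random-Basis Spherical Codes}
\label{sec:achievability}

For each message $m$, draw a Haar-random orthonormal basis
$\{\psi_i\}_{i\in\mathcal I_m}$ of $\mathbb C^d$ and set
$A_i=\psi_i\psi_i^*$.  Draw all $Md$ codewords uniformly from $\cS$.  All
of these draws are independent.  Given $\by$, the receiver finds the two
outcomes $i,j$ with the largest likelihoods $w_i=\phi(\by-\bx_i)$.  It
performs the optimal binary measurement for $w_iA_i$ against $w_jA_j$ and
outputs the message that owns the selected outcome.

\begin{theorem}[Error probability of random-basis codes]
\label{thm:achievability}
For all $M\ge2$, $n\ge3$, $d\ge1$, and $\gamma>0$,
\begin{equation}
  P_d^\star\le2W_d(M-1)U_n+\E\bigl[\min\{1,(Md\,\Pi)^2\}\bigr],
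  \label{eq:achievability}
\end{equation}
where
\begin{equation}
  W_d=\frac\pi4\,\frac{\Gamma(d)\Gamma(d+1)}{\Gamma(d+\frac12)^2}
  =\prod_{j=1}^{d-1}\frac{2j(2j+2)}{(2j+1)^2}.
  \label{eq:Wd}
\end{equation}
Consequently, under \eqref{eq:regime} and for fixed $d$,
$\limsup P_d^\star/\Pens\le W_d$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:achievability}.
\end{proof}

The sequence $W_d$ decreases strictly from $W_1=1$ to $\pi/4$.  The
theorem applies at every positive rate below the critical rate, but it
compares the assisted code only with the unassisted \emph{ensemble}.  The
next section makes the comparison with the best unassisted code and
limits what other assisted codes can do.

\section{Equal-Energy Converse With and Without Entanglement}
\label{sec:converse}

The converse has two steps.  We first bound the loss at one channel
output by a sum over pairs minus a sum over triples.  We then show that
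no code can make the pair sum appreciably smaller than the spherical
ensemble does, and that triples cannot compensate.

For positive semidefinite matrices $a_1,\ldots,a_M$, let
\[
  \cE\bigl((a_m)_m\bigr)=\min_{\{B_m\}}\sum_m\tr[(I-B_m)a_m],
\]
where the minimum is over measurements.  This functional is positively
homogeneous, is monotone in each $a_m$, and is superadditive over
disjoint sets of messages.  Put $c_{ij}=\tr(A_iA_j)\ge0$.  A primed sum
runs over ordered tuples of outcomes that belong to pairwise distinct
messages.

\begin{proposition}[Reverse union bound for assisted codes]
\label{prop:reverse-union}
Let $a_m=\sum_{i\in\mathcal I_m}w_iA_i$, where $w_i>0$, $A_i\succeq0$,
and $\sum_{i\in\mathcal I_m}A_i\preceq I$.  Then
\begin{equation}
  2\,\cE\bigl((a_m)_m\bigr)\ge
  {\sum_{i,j}}'\,c_{ij}\,h(w_i,w_j)
  -{\sum_{i,j,l}}'\sqrt{c_{ij}c_{jl}c_{li}}\,(w_iw_jw_l)^{1/3}
  \label{eq:reverse-union}
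\end{equation}
with $h(w,w')=ww'/(w+w')$.  If $d=1$ and each message has a single
outcome with $A_i=1$, the same inequality holds with
$h(w,w')=\min\{w,w'\}$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:reverse-union}.
\end{proof}

The triple term contains the overlap of each of its three pairs.  This
matters because an assisted code may give nearby codewords to different
messages at no cost, provided that their quantum states are orthogonal.

Define
\begin{equation}
  \Delta_0(s)=\frac12\ln(1+s)-\frac{s^2}{1-s^2}\ln\frac1s,
  \qquad
  \Delta=\Delta_0\bigl(\min\{t_\infty,1/9\}\bigr).
  \label{eq:Delta}
\end{equation}
We have $\Delta>0$ because $s\ln(1/s)/(1-s^2)<1/4$ on $(0,1/9]$.  If
$\gamma_\infty\ge0.45$, then $t_\infty\ge1/9$ and
$\Delta=0.0252\ldots>1/40$.  At fixed SNR, $\Delta/R_{\mathrm c}\to1$ as
$\gamma\downarrow0$, so the interval fills almost all rates below the
critical rate when the SNR is low.

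\begin{theorem}[Converse with the exact constant]
\label{thm:converse}
Assume \eqref{eq:regime} with $0<\delta<\Delta$.  For every sequence
$d=d_n$ with $\ln d=o(n)$,
\begin{equation}
  P_d^\star\ge\left(\frac\pi4-o(1)\right)\Pens .
  \label{eq:converse-assisted}
\end{equation}
Without assistance,
\begin{equation}
  P_1^\star\ge(1-o(1))\,\Pens .
  \label{eq:converse-classical}
\end{equation}
\end{theorem}

\begin{proof}
Appendix~\ref{app:kernel} constructs a positive-definite minorant of the
pairwise loss, and Appendix~\ref{app:converse} combines it with
Proposition~\ref{prop:reverse-union}.
\end{proof}

\begin{corollary}[Entanglement gain]
\label{cor:gain}
Assume \eqref{eq:regime} with $0<\delta<\Delta$.  For fixed $d\ge2$,
\begin{equation}
  \frac\pi4\le\liminf\frac{P_d^\star}{P_1^\star}
  \le\limsup\frac{P_d^\star}{P_1^\star}\le W_d<1 .
\end{equation}
If $d=2^{\nu_n}$ with $\nu_n\to\infty$ and $\nu_n=o(n)$, then
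$P_d^\star/P_1^\star\to\pi/4$.
\end{corollary}

\begin{proof}
Ensemble averaging gives $P_1^\star\le\Pens$, so
\eqref{eq:converse-classical} yields $P_1^\star\sim\Pens$.  The first
claim now follows from Theorems~\ref{thm:achievability} and
\ref{thm:converse}.  For the second, surplus ebits can be discarded.
Hence the upper limit is at most $W_{2^\nu}$ for every fixed $\nu$, and
$W_{2^\nu}\to\pi/4$.
\end{proof}

\section{High-SNR Data Rates and the Rate-Bound Gap}
\label{sec:high-snr}

We now return to the setting of \cite{Zlatanov2026}.  Let
$M_{\varepsilon,d}^\star$ and $M_{\varepsilon,\mathrm{ens}}$ be the
largest codebook sizes for which $P_d^\star\le\varepsilon$ and
$\Pens\le\varepsilon$, respectively.

\begin{corollary}[Codebook size under exponentially stringent reliability]
\label{cor:high-snr}
Let $\varepsilon=\varepsilon_n=e^{-\rho n+o(n)}$ with
$\rho_{\mathrm c}<\rho\le\rho_{\mathrm c}+1/40$, and let
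$\gamma_n\to\infty$ at any speed.  Then
\begin{equation}
  \frac{M^\star_{\varepsilon,1}}{M_{\varepsilon,\mathrm{ens}}}\to1,
  \qquad
  \liminf\frac{M^\star_{\varepsilon,d}}{M_{\varepsilon,\mathrm{ens}}}
  \ge\frac1{W_d}\quad\text{for fixed }d .
\end{equation}
If $d=2^{\nu_n}$ with $\nu_n\to\infty$ and $\nu_n=o(n)$, then
$M^\star_{\varepsilon,d}/M_{\varepsilon,\mathrm{ens}}\to4/\pi$.
\end{corollary}

\begin{proof}
Here $t_\infty=1$, so the limit in \eqref{eq:Un-exponent} is
$\rho_{\mathrm c}$.  For any fixed $c>0$, the size
$M=\lfloor c\,\varepsilon_n/(2U_n)\rfloor$ therefore satisfies
\eqref{eq:regime} with $\delta=\rho-\rho_{\mathrm c}<\Delta$.  At this
size, Proposition~\ref{prop:ensemble} gives $\Pens\sim c\,\varepsilon_n$,
and Theorem~\ref{thm:converse} and Corollary~\ref{cor:gain} give the
corresponding estimates for $P_d^\star$.  Both $\Pens$ and $P_d^\star$
are nondecreasing in $M$; for the latter, delete the message with the
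largest conditional error.  Taking $c$ on either side of $1$ and $4/\pi$,
and below $1/W_d$, proves the claims.
\end{proof}

Since $\gamma_n$ is arbitrary, the conclusions also hold when an upper or
lower limit in $\gamma$ is taken before $n\to\infty$.  Let
$R_{\varepsilon,\mathrm{conv}}$ be the cone rate bound in bits per
channel use.  By the definition of $G$ in \cite{Zlatanov2026}, every
limit point, as $\gamma\to\infty$, of
$nR_{\varepsilon,\mathrm{conv}}-\log_2M^\star_{\varepsilon,d}$ then equals
\begin{equation}
  \begin{cases}
  nG(n,\varepsilon_n)+o(1), & d=1,\\[2pt]
  nG(n,\varepsilon_n)-\log_2(4/\pi)+o(1),
  & d=2^{\nu_n},\ \nu_n\to\infty,\ \nu_n=o(n).
  \end{cases}
\end{equation}
In this range of $\rho$, the gap is thus a true coding loss.  It grows
linearly with $n$ when measured in bits per block, and a growing but
sublinear supply of ebits recovers $0.348\ldots$ bits of it.

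\section{Numerical Results}
\label{sec:numerical}

Table~\ref{tab:gain} evaluates \eqref{eq:Wd}.  Measured in bits, one ebit
gives nearly half of the limiting gain and three ebits give about $87\%$
of it.  Table~\ref{tab:rates} lists rate intervals covered by
Corollary~\ref{cor:gain}, with endpoints rounded inward.  These entries
are evaluations of the asymptotic formulas.  They do not indicate the
blocklength at which the gain first appears.

\begin{table}[ht]
\centering
\caption{Error factor and gain per block of the random-basis code}
\label{tab:gain}
\begin{tabular}{c|cccc}
Ebits $\nu$ & $1$ & $2$ & $3$ & $\to\infty$\\ \hline
$W_{2^\nu}$ & $0.889$ & $0.836$ & $0.810$ & $0.785$\\
$\log_2(1/W_{2^\nu})$ & $0.170$ & $0.259$ & $0.303$ & $0.349$
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
\caption{Covered rates in nats per real channel use}
\label{tab:rates}
\begin{tabular}{c|cccc}
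SNR (dB) & $-10$ & $0$ & $10$ & $20$\\ \hline
$R_{\mathrm c}-\Delta$ & $0.0027$ & $0.1095$ & $0.8317$ & $1.9359$\\
$R_{\mathrm c}$ & $0.0126$ & $0.1346$ & $0.8568$ & $1.9610$
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

Shared entanglement improves the optimal equal-energy code for the
classical AWGN channel at large blocklength and at rates just below the
critical rate.  It does so by replacing the minimum of two competing
likelihoods with half their harmonic mean.  One ebit suffices for a
strict improvement, and a growing but sublinear number of ebits
multiplies the optimal error probability by exactly $\pi/4$ in the limit.

We have not shown that $W_d$ is optimal for a fixed $d\ge2$.  The
converse does not cover linearly many ebits or states that are not
maximally entangled.  Outside the interval $0<\delta<\Delta$, and in
particular at fixed error probability, we prove no advantage over the
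best unassisted code.

\appendices

\section{Dominant Pairs and the Ensemble Error}
\label{app:pairs}

This appendix proves Proposition~\ref{prop:ensemble}.  Throughout the
appendices,
\[
  \lambda=\gamma(1-t)=\frac{4t}{1+t},
\]
which is bounded away from zero and infinity.  The symbols $O_P$ and
$o_P$ refer to convergence in probability.  The \emph{tilted law} of
$(\bX,\bX')$ has density $e^{-D^2/8}/(\sqrt{2\pi}DU_n)$ with respect to
$\sigma\otimes\sigma$.  Given $\bz\ne\mathbf0$, we write $\bx^\perp$ for
the component of $\bx$ orthogonal to $\bz$.

\begin{lemma}
\label{lem:typical}
Let $(\bX,\bX')$ have a uniformly bounded density with respect to the
tilted law, and let $\tau\ge0$ be bounded.  Let
$\bZ=(\bX+\bX')/2+\bV$.  Assume that, given $(\bX,\bX')$, the projection
of $\bV$ orthogonal to $\bX-\bX'$ is centered Gaussian with variance
$1+\tau$ per coordinate, and that the remaining component of $\bV$ is
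$O_P(1)$.  Put
\[
  s=\frac{\tau t}{1+t+\tau},\qquad r=\frac{\lambda}{1-s}.
\]
Then, with probability tending to one, $\langle\bX,\bZ\rangle$ and
$\langle\bX',\bZ\rangle$ are positive and
$\|\bZ\|^2\le2n(\gamma+1+\tau)$.  Moreover,
\begin{gather*}
  D^2=2n\lambda+O_P(\sqrt n),\qquad
  \langle\bX^\perp,\bX'^\perp\rangle=nrs+O_P(\sqrt n),\\
  \|\bX^\perp\|^2=nr+O_P(\sqrt n),\qquad
  \|\bX'^\perp\|^2=nr+O_P(\sqrt n).
\end{gather*}
\end{lemma}

\begin{proof}
Under $\sigma\otimes\sigma$, the variable $D^2/(4n\gamma)$ is
$\operatorname{Beta}(a,a)$ with $a=(n-1)/2$.  The tilted density of
$w=D^2$ is therefore proportional to
\begin{equation}
  w^{(n-4)/2}\left(1-\frac{w}{4n\gamma}\right)^{(n-3)/2}e^{-w/8}.
  \label{eq:tilted-density}
\end{equation}
Its logarithm is concave.  The first derivative at $w=2n\lambda$ is
\[
  \frac{1+t}{16t}-\frac{1-t}{16t}-\frac18+O(1/n)=O(1/n),
\]
and the second derivative lies between $-C/n$ and $-c/n$ on
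$[n\lambda,3n\lambda]$ for some $C,c>0$.  This proves the estimate for
$D^2$.

The vectors $\bar\bX=(\bX+\bX')/2$ and $\mathbf T=(\bX-\bX')/2$ are
orthogonal.  They satisfy $\|\mathbf T\|^2=n\lambda/2+O_P(\sqrt n)$ and
$\|\bar\bX\|^2=ng+O_P(\sqrt n)$, where $g=\gamma-\lambda/2=2t/(1-t)$.
The components of $\bV$ along these two vectors are $O_P(1)$, and
$\|\bV\|^2=n(1+\tau)+O_P(\sqrt n)$.  Hence
$\|\bZ\|^2=n(g+1+\tau)(1+O_P(n^{-1/2}))$, and both
$\langle\bX,\bZ\rangle$ and $\langle\bX',\bZ\rangle$ equal
$ng(1+o_P(1))$.  Next,
\[
  \|\bar\bX^\perp\|^2
  =\frac{\|\bar\bX\|^2\|\bV\|^2-\langle\bar\bX,\bV\rangle^2}{\|\bZ\|^2}
  =\frac{ng(1+\tau)}{g+1+\tau}+O_P(\sqrt n)
  =\frac{n\lambda}2\,\frac{1+s}{1-s}+O_P(\sqrt n).
\]
Since $\langle\mathbf T,\bZ\rangle=O_P(\sqrt n)$, we also have
$\|\mathbf T^\perp\|^2=n\lambda/2+O_P(\sqrt n)$ and
$\langle\bar\bX^\perp,\mathbf T^\perp\rangle=O_P(\sqrt n)$.  Expanding
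$\bar\bX^\perp\pm\mathbf T^\perp$ gives the remaining estimates.
\end{proof}

The same curvature bounds justify Laplace's method for $U_n$.  Since
$\mathrm B(a,a)=4^{-a}e^{o(n)}$ and $2n\lambda/(4n\gamma)=(1-t)/2$, it
gives $U_n=(1-t^2)^ae^{-n\lambda/4+o(n)}$.  This is
\eqref{eq:Un-exponent}.

The ratio of $Q(D/2)$ to $2e^{-D^2/8}/(\sqrt{2\pi}D)$ is at most one and
tends to one as $D\to\infty$.  Therefore $\E[\Pi]=\E[Q(D/2)]\sim2U_n$.

Now condition $(\bX,\bX',\bY)$ on $\|\bY-\bX'\|\le\|\bY-\bX\|$, and
denote the conditional expectation by $\widetilde\E$.  Then
\[
  \E[\Pi\min\{1,CM\Pi\}]=\E[\Pi]\;\widetilde\E[\min\{1,CM\Pi\}].
\]
Lemma~\ref{lem:typical} applies to this conditional law with $\tau=0$ and
$\bZ=\bY$.  Indeed, the pair has density proportional to $Q(D/2)$, and
the Gaussian overshoot across the bisecting hyperplane is stochastically
dominated by $|\mathcal N(0,1)|$.  Thus the angle $\varphi$ between $\bX$
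and $\bY$ is acute with probability tending to one, and
$\sin^2\varphi=(1-t)(1+o_P(1))$.  A cap of acute half-angle $\varphi$ has
measure at most $\sin^{n-1}\varphi$.  Hence
$M\Pi\le e^{-n\delta+o_P(n)}$, which proves the second relation in
\eqref{eq:ensemble-asymptotics}.  The first follows from
\[
  x-x\min\{1,x\}\le1-(1-\Pi)^{M-1}\le x,\qquad x=(M-1)\Pi .
\]

\section{Error Probability of the Random-Basis Code}
\label{app:achievability}

This appendix proves Theorem~\ref{thm:achievability}.

Each outcome occurs with probability $1/(Md)$, and the other $Md-1$
codewords are independent of its codeword.  The probability that the true
outcome is not among the two most likely ones is therefore at most
$\E[\min\{1,(Md\,\Pi)^2\}]$.

The two selected outcomes contribute nothing to \eqref{eq:Pe} if they
belong to the same message.  Otherwise, with
$c=|\langle\psi_i,\psi_j\rangle|^2$, their contribution to the integrand
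is the Helstrom loss \cite{Helstrom1976}
\[
  \frac{w_i+w_j-\sqrt{(w_i+w_j)^2-4cw_iw_j}}2
  =\sqrt{w_iw_j}\;\chi_c\bigl(\ln(w_i/w_j)\bigr),
\]
where $\chi_c(\xi)=\cosh(\xi/2)-\sqrt{\cosh^2(\xi/2)-c}$.  We bound this
contribution by the sum over all $M(M-1)d^2/2$ unordered pairs from
distinct messages.  By \eqref{eq:pair-identity} and
$\phi_u\le(2\pi u)^{-1/2}$, the ensemble average of the resulting term in
\eqref{eq:Pe} is at most
\begin{equation}
  \frac{(M-1)d}2\,U_n\,\E\int_{\R}\chi_c(\xi)\,\dd\xi .
  \label{eq:pair-term}
\end{equation}

Let $(x)_l$ denote the rising factorial.  We use
\[
  1-\sqrt{1-x}=\sum_{l\ge0}\frac{(1/2)_l}{2(l+1)!}\,x^{l+1},
  \qquad
  \int_{\R}\frac{\dd\xi}{\cosh^{2l+1}(\xi/2)}=2\pi\frac{(1/2)_l}{l!},
\]
and the moment $\E[c^{l+1}]=(l+1)!/(d\,(d+1)_l)$ of the squared overlap
of two independent uniform unit vectors in $\mathbb C^d$.  All terms are
nonnegative, so
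\[
  d\;\E\int_{\R}\chi_c(\xi)\,\dd\xi
  =\pi\sum_{l\ge0}\frac{(1/2)_l^2}{l!\,(d+1)_l}
  =\pi\,\frac{\Gamma(d)\Gamma(d+1)}{\Gamma(d+\frac12)^2}=4W_d
\]
by Gauss's summation formula.  Substitution into \eqref{eq:pair-term}
proves \eqref{eq:achievability}.  The product in \eqref{eq:Wd} follows
from $W_1=1$ and $W_{d+1}/W_d=d(d+1)/(d+\frac12)^2$.  Finally,
$\min\{1,x^2\}\le x\min\{1,x\}$, so \eqref{eq:ensemble-asymptotics} shows
that the last term of \eqref{eq:achievability} is $o(\Pens)$ for fixed
$d$.

\section{Proof of the Reverse Union Bound}
\label{app:reverse-union}

This appendix proves Proposition~\ref{prop:reverse-union}.

Fix a measurement $\{B_m\}$ and assign each message independently to one
of two sides with equal probabilities.  For an outcome $i$, let $T_i$ be
the sum of the $B_m$ over the side that does not contain its message.
Two distinct messages are separated with probability $1/2$, so
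\begin{equation}
  \sum_m\tr[(I-B_m)a_m]=2\,\E\sum_iw_i\tr(T_iA_i).
  \label{eq:split}
\end{equation}
Write $i\sim j$ when $i$ and $j$ lie on opposite sides, in which case
$T_i+T_j=I$.  Put $h_{ij}=w_iw_j/(w_i+w_j)$ and
$L_i=\sum_{j\sim i}h_{ij}A_j$.  Using $T_i\succeq T_i^2$ and expanding
$\|A_i^{1/2}(w_iT_i-L_i)\|_{\mathrm F}^2\ge0$, where
$\|\cdot\|_{\mathrm F}$ is the Frobenius norm, gives
\begin{equation}
  w_i\tr(T_iA_i)\ge
  2\operatorname{Re}\tr(L_iA_iT_i)-w_i^{-1}\tr(A_iL_i^2).
  \label{eq:square}
\end{equation}
For $i\sim j$, we have
$\operatorname{Re}\tr(A_jA_iT_i)+\operatorname{Re}\tr(A_iA_jT_j)=c_{ij}$.
The first terms in \eqref{eq:square} therefore sum to $2S$, where $S$ is
the sum of $h_{ij}c_{ij}$ over unordered pairs $i\sim j$.

Decompose $L_i=\sum_mL_{im}$ according to the message that owns $j$.
Expanding
$\sum_{j\in\mathcal I_m}(h_{ij}I-L_{im})A_j(h_{ij}I-L_{im})\succeq0$ and
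using $\sum_{j\in\mathcal I_m}A_j\preceq I$ yields
\[
  L_{im}^2\preceq\sum_{j\in\mathcal I_m}h_{ij}^2A_j .
\]
Since $h_{ij}^2(w_i^{-1}+w_j^{-1})=h_{ij}$, the squares $L_{im}^2$
contribute at most $S$ to $\sum_iw_i^{-1}\tr(A_iL_i^2)$.

Each remaining term has the form $w_i^{-1}h_{ij}h_{il}\tr(A_iA_jA_l)$,
with three distinct messages and with $j\sim i$ and $l\sim i$.  Because
$h_{ij}\le w_i^{2/3}w_j^{1/3}$, its coefficient is at most
$(w_iw_jw_l)^{1/3}$.  Moreover,
\[
  |\tr(A_iA_jA_l)|
  \le\|A_i^{1/2}A_j^{1/2}\|_{\mathrm F}
  \|A_j^{1/2}A_l^{1/2}\|_{\mathrm F}
  \|A_l^{1/2}A_i^{1/2}\|_{\mathrm F}
  =\sqrt{c_{ij}c_{jl}c_{li}} .
\]
Now $\E[S]=\frac14\sum'_{i,j}h_{ij}c_{ij}$, and each ordered triple
occurs with probability $1/4$.  Substitution into \eqref{eq:split} proves
\eqref{eq:reverse-union}.

In the classical case, let $N_x=\#\{i:w_i>x\}$.  Then
$\cE=\sum_iw_i-\max_iw_i=\int_0^\infty(N_x-1)_+\,\dd x$.  Integrating
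$(N-1)_+\ge\binom N2-\binom N3$ and bounding the minimum of three weights
by their geometric mean proves the second claim.

\section{A Positive-Definite Minorant of the Pairwise Loss}
\label{app:kernel}

This appendix constructs the kernel used to prove
Theorem~\ref{thm:converse}.  The function $h$ is either of the two
choices in Proposition~\ref{prop:reverse-union}.  Let $I_h$ be the
integral of the corresponding $\chi$ in \eqref{eq:pair-identity}.  By
\eqref{eq:two-integrals}, $I_h=\pi$ in the assisted case and $I_h=4$ in
the classical case.

\subsection{Choice of parameters}

For $0<s\le1/9$, put
\begin{gather*}
  b=\frac s{1-s^2},\qquad
  \kappa=-\delta-\frac12\ln(1-s),\\
  \alpha=\frac s{1+s}-\frac12\ln(1-s^2),\qquad
  \omega=bs\ln\frac1s-\frac12\ln(1-s^2).
\end{gather*}
Then $\kappa-\omega=\Delta_0(s)-\delta$.  The inequality $3\omega<\alpha$
is equivalent to
\[
  \frac{3s\ln(1/s)}{1-s^2}-\frac{\ln(1-s^2)}s<\frac1{1+s}.
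\]
It holds on $(0,1/9]$, because the left side increases to a value below
$0.86$ and the right side is at least $0.9$.  Take $s$ slightly larger
than the largest root of $\Delta_0(s)=\delta$ in
$(0,\min\{t_\infty,1/9\})$.  Then $s<t_\infty$ and
$\omega<\kappa<\alpha/3$.  Fix this $s$ and a constant $\zeta>0$ such that
\begin{equation}
  \omega+3\zeta<\kappa,\qquad 3\kappa+5\zeta<\alpha .
  \label{eq:slack}
\end{equation}
For large $n$, define
\[
  \tau=\frac{s(1+t)}{t-s},\qquad \eta=\frac\tau{1+\tau},
  \qquad r=\frac\lambda{1-s}.
\]
These quantities converge to positive finite limits, and they agree with
the notation of Lemma~\ref{lem:typical}.  Direct substitution gives
$\eta r=4b$ and $r/\gamma=(1-t)/(1-s)$.  The last ratio is bounded away
from one.

\subsection{Local lists}

Let $\cZ=\{\bz:0<\|\bz\|^2\le2n(\gamma+1+\tau)\}$.  For $\bz\in\cZ$, put
$q_\bz(\bx)=\phi_{1+\tau}(\bz-\bx)$ and
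\[
  \cS_\bz=\bigl\{\bx\in\cS:\langle\bx,\bz\rangle>0,\
  \bigl|\|\bx^\perp\|^2-nr\bigr|\le\sqrt n\ln n\bigr\}.
\]
Under $\sigma$, the variable $\|\bx^\perp\|^2/(n\gamma)$ is
$\operatorname{Beta}((n-1)/2,1/2)$.  Hence $\varsigma=\sigma(\cS_\bz)$
does not depend on $\bz$ and equals $(r/\gamma)^{(n-1)/2}e^{o(n)}$.  By
\eqref{eq:regime},
\begin{equation}
  M\varsigma=e^{n\kappa+o(n)} .
  \label{eq:list-size}
\end{equation}

All estimates below are uniform in $\bz\in\cZ$ and
$\bx,\bx'\in\cS_\bz$.  Write
\begin{gather*}
  v=\frac{\langle\bx^\perp,\bx'^\perp\rangle}{nr},\qquad
  y_0=\frac{\langle\bx-\bx',\bz\rangle}{\|\bz\|},\qquad
  \ell=\ln\frac{q_\bz(\bx)}{q_\bz(\bx')}=\frac{\|\bz\|\,y_0}{1+\tau},\\
  u=\eta\|\bx-\bx'\|^2,\qquad p(\bx,\bx')=e^{-u/8}.
\end{gather*}
The components of $\bx$ and $\bx'$ along $\bz$ are of exact order
$\sqrt{n\gamma}$, and their squares differ by at most $2\sqrt n\ln n$.
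Therefore
\begin{equation}
  y_0=O(\gamma^{-1/2}\ln n),\qquad \ell=O(\sqrt n\ln n),
  \qquad |v|\le1+o(1),\qquad u=O(n).
  \label{eq:local-bounds}
\end{equation}
In particular, $q_\bz(\bx)=q_\bz^*e^{o(n)}$, where $q_\bz^*$ is the
maximum of $q_\bz$ on $\cS_\bz$.  The local pairwise loss is
\[
  J_\bz(\bx,\bx')=\int h\bigl(q_\bz(\bx)\phi(\by-\sqrt\eta\,\bx),\,
  q_\bz(\bx')\phi(\by-\sqrt\eta\,\bx')\bigr)\dd\by .
\]
Since $h\ge\frac12\min$, we have
$J_\bz\ge\min\{q_\bz(\bx),q_\bz(\bx')\}\,Q(\sqrt u/2)$.  Thus
\begin{equation}
  J_\bz(\bx,\bx')\ge q_\bz^*\,e^{-O(\sqrt n\ln n)}\,p(\bx,\bx').
  \label{eq:crude}
\end{equation}

\subsection{The kernel}

\begin{lemma}
\label{lem:kernel}
For large $n$, there are positive-definite kernels $F_\bz$ on $\cS$,
$\bz\in\cZ$, that vanish outside $\cS_\bz\times\cS_\bz$ and are invariant
under simultaneous rotations of $(\bz,\bx,\bx')$.  With
$H_\bz(\bx)=\int F_\bz(\bx,\bx')\,\sigma(\dd\bx')$ and
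$\bar F_\bz=\int H_\bz\,\dd\sigma$, they satisfy, on $\cS_\bz$,
\begin{align}
  J_\bz&\ge(1-o(1))\,I_hF_\bz,\label{eq:K1}\\
  |F_\bz|&\le q_\bz^*\,e^{n(\kappa-\alpha-2\zeta)},\label{eq:K2}\\
  H_\bz&=q_\bz^*\,\varsigma\,e^{-n\alpha+o(n)} .\label{eq:K3}
\end{align}
Moreover,
\begin{equation}
  \int_{\cZ}\bar F_\bz\,\dd\bz\ge(1-o(1))\,U_n .
  \label{eq:K4}
\end{equation}
\end{lemma}

\begin{proof}
\emph{1) Construction.}
Let $u_0=2n\eta\lambda$.  On $\cS_\bz\times\cS_\bz$, define
\[
  g_\bz(\bx,\bx')=\sqrt{q_\bz(\bx)q_\bz(\bx')}\;\phi_{u_0}(\ell)
  \exp\Bigl\{-\frac\eta8
  \bigl(y_0^2+\|\bx^\perp\|^2+\|\bx'^\perp\|^2\bigr)\Bigr\},
\]
and set $g_\bz=0$ elsewhere.  This kernel is positive definite, because
it is a product of rank-one kernels and Gaussian kernels in real-valued
functions of $\bx$.  By \eqref{eq:local-bounds} and $\eta r=4b$,
\begin{equation}
  g_\bz=q_\bz^*e^{-nb+o(n)},\qquad
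  g_\bz e^{nbv}=\sqrt{q_\bz(\bx)q_\bz(\bx')}\;\phi_{u_0}(\ell)\,p .
  \label{eq:g}
\end{equation}
Let
\[
  f(v)=\exp\{nbv-n^{4/5}(v-s)^2\}.
\]
Choose $s_1\in(s,1)$ so close to $s$ that
\begin{equation}
  bs_1\bigl(1+\ln(1/s_1)\bigr)-b<\omega-\alpha+\zeta .
  \label{eq:s1}
\end{equation}
This is possible because the left side equals $\omega-\alpha$ at $s_1=s$.
Let $k$ be the least odd integer with $k\ge nbs_1$, and let $P$ be the
Taylor polynomial of $f$ at zero of degree $k$.  Set $F_\bz=g_\bz P(v)$.

The derivatives of $f$ are $f^{(j)}(v)=n^{2j/5}\mathsf H_j(x)f(v)$, where
$\mathsf H_j$ is the Hermite polynomial and
$x=bn^{3/5}/2+n^{2/5}(s-v)$.  The zeros of $\mathsf H_j$ are symmetric
and smaller than $\sqrt{2j+1}$ in modulus \cite[Ch.~6]{Szego1975}.  For
$|v|\le2$ and $j\le k+1=O(n)$, the point $x$ lies beyond these zeros, so
$0<\mathsf H_j(x)\le(2x)^j$.  Consequently,
\begin{equation}
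  0<f^{(j)}(v)\le e^{o(n)}(nb)^je^{nbv}.
  \label{eq:derivatives}
\end{equation}
Thus $P$ has positive coefficients, and $F_\bz$ is positive definite.
Since $k$ is odd, the integral form of Taylor's remainder gives, for
$|v|\le2$ and every $\vartheta\ge1$,
\begin{equation}
  0\le f(v)-P(v)\le e^{o(n)}\sum_{j>k}\frac{(nb|v|)^j}{j!}
  \le e^{o(n)}\vartheta^{-k}e^{\vartheta nb|v|}.
  \label{eq:remainder}
\end{equation}

\emph{2) Pointwise bounds.}
Suppose first that $|v-s|\le n^{-1/10}$.  Then
$u=u_0(1+O(n^{-1/10}))$.  By \eqref{eq:local-bounds},
$\phi_u(\xi-\ell)=(1+o(1))\phi_{u_0}(\ell)$ uniformly for
$|\xi|\le\ln n$.  Equations \eqref{eq:pair-identity} and \eqref{eq:g}
then give $J_\bz\ge(1-o(1))I_hg_\bz f(v)$.  If $|v-s|>n^{-1/10}$, then
$g_\bz f(v)\le q_\bz^*\,p\,e^{-n^{3/5}}$, and the same inequality follows
from \eqref{eq:crude}.  Since $f\ge P$ and $g_\bz\ge0$, this proves
\eqref{eq:K1}.

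For $|v|\le1+o(1)$, \eqref{eq:derivatives} gives
\[
  |P(v)|\le e^{o(n)}\sum_{j\le k}\frac{(nb)^j}{j!}
  \le e^{o(n)}s_1^{-k}e^{nbs_1}.
\]
Combining this with \eqref{eq:g}, \eqref{eq:s1}, and \eqref{eq:slack}
proves \eqref{eq:K2}.

\emph{3) Averages over the list.}
Fix $\bx\in\cS_\bz$ and draw $\bx'$ uniformly from $\cS_\bz$.  Then $v$
is $1+o(1)$ times a variable with density proportional to
$(1-x^2)^{(n-4)/2}$ on $(-1,1)$.  Let
\[
  \Lambda(\beta)=\max_{|x|<1}\Bigl\{\beta x+\frac12\ln(1-x^2)\Bigr\}.
\]
Laplace's method gives
\[
  \E[f(v)]=e^{n\Lambda(b)+o(n)},\qquad
  \E\bigl[e^{\vartheta nb|v|}\bigr]=e^{n\Lambda(\vartheta b)+o(n)}.
\]
At $\beta=b$, the maximizer is $s$, so $\Lambda'(b)=s$ and
$\Lambda(b)=b-\alpha$.  The derivative of
$\Lambda(\vartheta b)-bs_1\ln\vartheta$ at $\vartheta=1$ is
$b(s-s_1)<0$.  Taking $\vartheta$ slightly above one in
\eqref{eq:remainder} shows that $\E[f-P]$ is exponentially smaller than
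$\E[f]$.  The weight $g_\bz$ varies only by a factor $e^{o(n)}$, so
\begin{equation}
  H_\bz(\bx)=(1-o(1))\int g_\bz(\bx,\bx')f(v)\,\sigma(\dd\bx')
  =q_\bz^*\,\varsigma\,e^{-n\alpha+o(n)} .
  \label{eq:H-f}
\end{equation}
This proves \eqref{eq:K3}.

\emph{4) Average over $\bz$.}
Extend the definitions of $q_\bz$, $\ell$, $u$, and $p$ to all
$(\bz,\bx,\bx')$.  With $\bar\bx=(\bx+\bx')/2$ and $D=\|\bx-\bx'\|$, we
have $\ell=\langle\bz-\bar\bx,\bx-\bx'\rangle/(1+\tau)$.  Completing
squares gives
\[
  \sqrt{q_\bz(\bx)q_\bz(\bx')}\;\phi_u(\ell)\,p
  =\frac{e^{-D^2/8}}{\sqrt{2\pi}\,D}\;\varrho(\bz-\bar\bx),
\]
where $\varrho$ is the centered Gaussian density with variance $\tau$
along $\bx-\bx'$ and variance $1+\tau$ in the orthogonal directions.
After division by $U_n$, this is a probability density on
$\R^n\times\cS\times\cS$ to which Lemma~\ref{lem:typical} applies.  Under
that law, \eqref{eq:g} yields
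\[
  \frac1{U_n}\int_{\cZ}\iint g_\bz f\,\dd\sigma\,\dd\sigma\,\dd\bz
  =\E\left[\mathbf 1\{\bZ\in\cZ;\ \bX,\bX'\in\cS_\bZ\}\,
  \frac{\phi_{u_0}(\ell)}{\phi_u(\ell)}\,e^{-n^{4/5}(v-s)^2}\right].
\]
The indicator equals one with probability tending to one.  Also,
$v-s=O_P(n^{-1/2})$, $u/u_0\to1$ in probability, and
$\ell=O_P(\sqrt n)$.  The nonnegative integrand therefore tends to one in
probability.  Fatou's lemma and \eqref{eq:H-f} prove \eqref{eq:K4}.
\end{proof}

\section{Proof of the Equal-Energy Converse}
\label{app:converse}

This appendix proves Theorem~\ref{thm:converse}.  For
\eqref{eq:converse-assisted}, fix any $(M,n,d)$ code and use
$h=ww'/(w+w')$.  For \eqref{eq:converse-classical}, fix a deterministic
codebook and use $h=\min$.  All $o(\cdot)$ terms are uniform over codes
and over $\bz\in\cZ$.

\subsection{Conditioning on an auxiliary observation}

We have the identity
\[
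  \phi(\by-\bx)\phi_\tau(\bz-\by)
  =q_\bz(\bx)\,\phi_\eta\bigl(\by-\eta\bx-(1-\eta)\bz\bigr).
\]
Insert $\int\phi_\tau(\bz-\by)\,\dd\bz=1$ into \eqref{eq:Pe}, use the
homogeneity of $\cE$, and shift and rescale $\by$.  By monotonicity, we
may then discard all $\bz\notin\cZ$ and all outcomes with
$\bx_i\notin\cS_\bz$.  This gives
\begin{equation}
  Md\,\Pe\ge\int_{\cZ}\cE_\bz([M])\,\dd\bz,
  \label{eq:conditioning}
\end{equation}
where $[M]=\{1,\ldots,M\}$ and, for a set $\mathcal G$ of messages,
\[
  \cE_\bz(\mathcal G)=\int\cE\Biggl(\Bigl(
  \sum_{i\in\mathcal I_m:\,\bx_i\in\cS_\bz}
  q_\bz(\bx_i)\phi(\by-\sqrt\eta\,\bx_i)A_i
  \Bigr)_{m\in\mathcal G}\Biggr)\dd\by .
\]

Fix $\bz\in\cZ$.  The inequalities in the next two subsections are
homogeneous in $q_\bz$, so we normalize $q_\bz^*=1$ there.  Sums over
outcomes are restricted to the messages in $\mathcal G$ and to
$\bx_i\in\cS_\bz$.  Put
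\[
  K_{\mathcal G}=\sum_i\tr A_i,\qquad
  N_{\mathcal G}=\sum_iH_\bz(\bx_i)\tr A_i,\qquad
  K_*=e^{n(\kappa+\zeta)} .
\]
By \eqref{eq:list-size}, \eqref{eq:K3}, and $d=e^{o(n)}$,
\begin{equation}
  \begin{gathered}
  M^2\bar F_\bz=e^{n(2\kappa-\alpha)+o(n)},\qquad
  MN_{\mathcal G}=K_{\mathcal G}\,e^{n(\kappa-\alpha)+o(n)},\\
  \frac{N_{\mathcal G}^2}{d\bar F_\bz}
  =K_{\mathcal G}^2\,e^{-n\alpha+o(n)} .
  \end{gathered}
  \label{eq:orders}
\end{equation}

\subsection{Lists of moderate size}

We show that $K_{\mathcal G}\le K_*$ implies
\begin{equation}
  \cE_\bz(\mathcal G)\ge
  (1-o(1))\,\frac{I_h}2\,\frac{N_{\mathcal G}^2}{d\bar F_\bz}
  -o(M^2\bar F_\bz).
  \label{eq:moderate}
\end{equation}

Write $F_\bz(\bx,\bx')=\langle\Phi(\bx),\Phi(\bx')\rangle$ in a Hilbert
space.  The Cauchy--Schwarz inequality for
$\sum_iA_i\otimes\Phi(\bx_i)$ and $I\otimes\int\Phi\,\dd\sigma$ gives
\[
  \sum_{i,j}c_{ij}F_\bz(\bx_i,\bx_j)
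  \ge\frac{N_{\mathcal G}^2}{d\bar F_\bz}.
\]
For each message $m$, we have $\sum_{j\in\mathcal I_m}c_{ij}\le\tr A_i$.
By \eqref{eq:K2} and \eqref{eq:orders}, pairs within one message thus
contribute at most $K_*e^{n(\kappa-\alpha-2\zeta)}=o(M^2\bar F_\bz)$.
Since $c_{ij}\ge0$, \eqref{eq:K1} now yields
\begin{equation}
  \Sigma_2:={\sum_{i,j}}'\,c_{ij}J_\bz(\bx_i,\bx_j)
  \ge(1-o(1))\,I_h\frac{N_{\mathcal G}^2}{d\bar F_\bz}
  -o(M^2\bar F_\bz).
  \label{eq:Sigma2}
\end{equation}

Let $\Sigma_3$ be the integral over $\by$ of the triple sum in
\eqref{eq:reverse-union}, and write $p_{ij}=p(\bx_i,\bx_j)$.  The
geometric mean of the three Gaussian densities centered at
$\sqrt\eta\,\bx_i$, $\sqrt\eta\,\bx_j$, and $\sqrt\eta\,\bx_l$ has
integral $(p_{ij}p_{jl}p_{li})^{4/9}$.  Let $\Xi$ be the symmetric matrix
with entries $\sqrt{c_{ij}}\,p_{ij}^{4/9}$ for outcomes of distinct
messages and zero otherwise.  Then
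\begin{align*}
  \Sigma_3\le\tr\Xi^3\le\|\Xi\|_{\mathrm F}^3
  &=\Bigl({\sum_{i,j}}'c_{ij}p_{ij}^{8/9}\Bigr)^{3/2}\\
  &\le\Bigl({\sum_{i,j}}'c_{ij}p_{ij}\Bigr)^{4/3}
  \Bigl(\sum_{i,j}c_{ij}\Bigr)^{1/6}
  \le e^{o(n)}\,\Sigma_2^{4/3}K_*^{1/3}.
\end{align*}
Here we used H\"older's inequality, \eqref{eq:crude}, and
$\sum_{i,j}c_{ij}\le K_{\mathcal G}^2$.

Retain each message of $\mathcal G$ independently with probability
$\theta$.  Deleting messages cannot increase $\cE$, so
Proposition~\ref{prop:reverse-union} gives
\[
  2\,\cE_\bz(\mathcal G)\ge\theta^2\Sigma_2-\theta^3\Sigma_3 .
\]
If $\Sigma_2=0$, then \eqref{eq:moderate} already follows from
\eqref{eq:Sigma2}.  Otherwise, set
\[
  T_*=e^{n(2\kappa-\alpha+3\zeta)},\qquad
  T=\min\{\Sigma_2,T_*\},\qquad \theta^2=T/\Sigma_2 .
\]
Since $\theta^3\le\theta^{8/3}$, \eqref{eq:slack} gives
\[
  \theta^3\Sigma_3\le e^{o(n)}(K_*T_*)^{1/3}\,T
  \le e^{-n\zeta/3+o(n)}\,T .
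\]
Hence $2\cE_\bz(\mathcal G)\ge(1-o(1))T$.  By \eqref{eq:orders}, $T_*$
exceeds $I_hN_{\mathcal G}^2/(d\bar F_\bz)$ for large $n$.  Together with
\eqref{eq:Sigma2}, this proves \eqref{eq:moderate}.

\subsection{A linear bound for every list}

Write $K=K_{[M]}$ and $N_\bz=N_{[M]}$.  We claim that there is a sequence
$\epsilon_n\to0$, independent of $\bz$ and of the code, such that
\begin{equation}
  \cE_\bz([M])\ge\frac{I_h}2
  \Bigl[(1-\epsilon_n)\bigl(2MN_\bz-dM^2\bar F_\bz\bigr)
  -\epsilon_n\,dM^2\bar F_\bz\Bigr].
  \label{eq:linear}
\end{equation}
If $K\le K_*$, this follows from \eqref{eq:moderate} and
$N_\bz^2/(d\bar F_\bz)\ge2MN_\bz-dM^2\bar F_\bz$.

Suppose that $K>K_*$.  A single message contributes at most
$d\le K_*/2$ to $K$.  A greedy grouping therefore produces at least
$K/(2K_*)$ disjoint sets $\mathcal G$ with
$K_*/2\le K_{\mathcal G}\le K_*$.  By \eqref{eq:moderate} and
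\eqref{eq:orders}, each has
$\cE_\bz(\mathcal G)\ge e^{n(2\kappa-\alpha+2\zeta)-o(n)}$.
Superadditivity gives
\[
  \cE_\bz([M])\ge K\,e^{n(\kappa-\alpha+\zeta)-o(n)}
  \ge e^{n\zeta-o(n)}MN_\bz\ge I_hMN_\bz
\]
for large $n$, which implies \eqref{eq:linear}.

\subsection{Integration}

Undo the normalization of $q_\bz$ and put
$\bar F=\int_{\cZ}\bar F_\bz\,\dd\bz$.  By rotational invariance,
$\int_{\cZ}H_\bz(\bx)\,\dd\bz$ has the same value for every $\bx\in\cS$.
Averaging over $\bx$ shows that this value is $\bar F$.  The traces of
all the $A_i$ in the code sum to $Md$, so
\[
  \int_{\cZ}N_\bz\,\dd\bz=Md\,\bar F .
\]
Integrating \eqref{eq:linear} and applying \eqref{eq:conditioning},
\eqref{eq:K4}, and Proposition~\ref{prop:ensemble}, we obtain
\[
  \Pe\ge(1-2\epsilon_n)\frac{I_h}2M\bar F
  \ge(1-o(1))\frac{I_h}2MU_n
  =(1-o(1))\frac{I_h}4\,\Pens .
\]
The values $I_h=\pi$ and $I_h=4$ give \eqref{eq:converse-assisted} and
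\eqref{eq:converse-classical}, respectively.

\begin{thebibliography}{99}

\bibitem{Zlatanov2026}
N.~Zlatanov, ``Random spherical codes at high SNR: Error transitions,
fixed-error data rates, and converse gaps,'' arXiv:2607.14768, 2026.

\bibitem{Polyanskiy2013}
Y.~Polyanskiy, ``Saddle point in the minimax converse for channel
coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~5, 2013.

\bibitem{Matthews2012}
W.~Matthews, ``A linear program for the finite block length converse of
Polyanskiy--Poor--Verd\'u via nonsignaling codes,'' \emph{IEEE Trans.
Inf. Theory}, vol.~58, no.~12, 2012.

\bibitem{Shannon1959}
C.~E. Shannon, ``Probability of error for optimal codes in a Gaussian
channel,'' \emph{Bell Syst. Tech. J.}, vol.~38, pp.~611--656, 1959.

\bibitem{Gallager1968}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}.
New York: Wiley, 1968.

\bibitem{BargMcGregor2005}
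A.~Barg and A.~McGregor, ``Distance distribution of binary codes and the
error probability of decoding,'' \emph{IEEE Trans. Inf. Theory},
vol.~51, no.~12, 2005.

\bibitem{Burnashev2007}
M.~V. Burnashev, ``Code spectrum and the reliability function: Gaussian
channel,'' \emph{Probl. Inf. Transm.}, vol.~43, no.~2, 2007.

\bibitem{BenHaimLitsyn2008}
Y.~Ben-Haim and S.~Litsyn, ``Improved upper bounds on the reliability
function of the Gaussian channel,'' \emph{IEEE Trans. Inf. Theory},
vol.~54, no.~1, 2008.

\bibitem{Taricco2026}
G.~Taricco, ``Narrowing the fourth-order gap for the Gaussian channel
under a maximal-power constraint,'' arXiv:2612.29212, 2026.

\bibitem{BSST1999}
C.~H. Bennett, P.~W. Shor, J.~A. Smolin, and A.~V. Thapliyal,
``Entanglement-assisted classical capacity of noisy quantum channels,''
\emph{Phys. Rev. Lett.}, vol.~83, p.~3081, 1999.

\bibitem{CLMW2010}
T.~S. Cubitt, D.~Leung, W.~Matthews, and A.~Winter, ``Improving
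zero-error classical communication with entanglement,'' \emph{Phys. Rev.
Lett.}, vol.~104, 230503, 2010.

\bibitem{Prevedel2011}
R.~Prevedel, Y.~Lu, W.~Matthews, R.~Kaltenbaek, and K.~J. Resch,
``Entanglement-enhanced classical communication over a noisy classical
channel,'' \emph{Phys. Rev. Lett.}, vol.~106, 110505, 2011.

\bibitem{Hemenway2013}
B.~Hemenway, C.~A. Miller, Y.~Shi, and M.~Wootters, ``Optimal
entanglement-assisted one-shot classical communication,'' \emph{Phys.
Rev. A}, vol.~87, 062301, 2013.

\bibitem{BarmanFawzi2018}
S.~Barman and O.~Fawzi, ``Algorithmic aspects of optimal channel
coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.

\bibitem{YaoJafar2026}
Y.~Yao and S.~A. Jafar, ``Quantum entanglement assistance improves the
capacity and activates the zero-error capacity of classical channels with
causal CSIT,'' arXiv:2603.20416, 2026.

\bibitem{Helstrom1976}
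C.~W. Helstrom, \emph{Quantum Detection and Estimation Theory}.
New York: Academic Press, 1976.

\bibitem{NussbaumSzkola2009}
M.~Nussbaum and A.~Szko{\l}a, ``The Chernoff lower bound for symmetric
quantum hypothesis testing,'' \emph{Ann. Statist.}, vol.~37, no.~2, 2009.

\bibitem{ChengLiu2026}
H.-C. Cheng and P.-C. Liu, ``Multiple quantum hypothesis testing:
One-shot pairwise bounds and sharp asymptotics,'' arXiv:2606.06246, 2026.

\bibitem{Nuradha2026}
T.~Nuradha, S.~Bhalerao, C.~Hirche, M.~M. Wilde, and M.~Xu,
``Super-multiplicativity of the noncommutative minimum and applications
to quantum privacy and hypothesis testing,'' arXiv:2611.30038, 2026.

\bibitem{LeeLami2026}
K.-Y. Lee and L.~Lami, ``Sharp pairwise reduction for quantum hypothesis
testing,'' arXiv:2609.28440, 2026.

\bibitem{CohnKumar2007}
H.~Cohn and A.~Kumar, ``Universally optimal distribution of points on
spheres,'' \emph{J. Amer. Math. Soc.}, vol.~20, no.~1, 2007.

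\bibitem{CohnCourcy2018}
H.~Cohn and M.~de~Courcy-Ireland, ``The Gaussian core model in high
dimensions,'' \emph{Duke Math. J.}, vol.~167, no.~13, 2018.

\bibitem{Szego1975}
G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th~ed.
Providence, RI: Amer. Math. Soc., 1975.

\end{thebibliography}

\end{document}
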